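# Near-Optimal Coloring and Fair Selection for Dense Matroids in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair matroid selection, introduced by Banihashem, Hajiaghayi and Mittal, the $n$ elements of an unknown matroid arrive online. An algorithm is $f$-fair if it selects an independent set that contains each element with probability at least $1/f$. Offline, the best fairness is essentially the arboricity $\alpha$. We show that under random arrivals this benchmark is attainable up to a factor $1+o(1)$ on every matroid with $\alpha=\omega(\log^2 n\log\log n)$.

More strongly, a deterministic online algorithm partitions the entire matroid into $\alpha+O(\sqrt{\alpha\log n}+\log^2 n\log\log n)$ independent sets with high probability. It takes exponential time; a second algorithm achieves $\alpha+O(\sqrt\alpha\log^{5/2}n)$ in polynomial time. For rank at most $k$ and $\log^4k\le\alpha\le\sqrt k$, we prove a matching lower bound, so the optimal expected number of sets is $\alpha+\Theta(\sqrt{\alpha\log k})$. In that range, the same formula gives the optimal fairness when $\alpha$ is known and the guarantee must hold at every arrival position.

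## 1 Introduction

The matroid secretary problem [BIK07] asks how much is lost when an independent set must be chosen from elements arriving in random order. It was recently settled: every element of the optimal basis can be accepted with probability $1/e$ [Sin26, Hua26, ABH+26]. That guarantee promises nothing to the remaining elements.

Banihashem, Hajiaghayi and Mittal [BHM25] proposed protecting all elements equally. They call an algorithm *$f$-fair* if it accepts every element with probability at least $1/f$. They show that the optimal offline fairness lies in $(\alpha-1,\alpha]$, where the *arboricity* $\alpha$ is the least number of independent sets covering the matroid, and they set the goal of approaching $\alpha$ online. For matroids of rank $k$ they obtain fairness $\lceil\alpha(\ln k+1)\rceil$ in any order. For graphic matroids in random order they obtain $(4+o(1))\alpha$.

Behind this question is the older problem of *online matroid coloring*, studied by Faigle, Kern and Turán [FKT89]. Each element must be colored irrevocably on arrival, and each color class must be independent. Accepting a random color turns a coloring algorithm into a fair selection algorithm. Coloring is the more demanding task, since it cannot discard a sample or give up on an unlucky element. For general matroids, the best earlier bound that we know of for either task is $O(\alpha\log k)$, even in random order.

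We show that in random order both tasks can be solved with asymptotically no loss once $\alpha$ exceeds a polylogarithmic threshold. Over a wide range of parameters, we also determine the second-order term for coloring.

### 1.1 Our contributions

We use the random order model of [BHM25]. The matroid has no loops. The algorithm knows $n$ and may query independence only on elements that have arrived. All our colorings are valid for every order; only the number of colors is random.

**Theorem 1.** *There is a deterministic algorithm for random order matroid coloring that knows only $n$ and, with probability at least $1-n^{-3}$, uses*
$$\alpha+O\big(\sqrt{\alpha\log n}+\log^2n\log\log n\big)$$
*colors. Its running time may be exponential.*

The idea is to track, for each flat, its rank after contracting a color class, summed over all colors. While these capacities are large, there is a random assignment of the next element that depletes all of them slowly. The algorithm cannot compute this assignment, but it does at least as well by minimizing a potential.

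A different rule, which protects one chain of flats at a time, is efficient.

**Theorem 2.** *There is a deterministic polynomial-time algorithm for random order matroid coloring that knows only $n$ and, with probability at least $1-n^{-3}$, uses $\alpha+O(\sqrt\alpha\log^{5/2}n)$ colors.*

For graphs, where edges reveal their endpoints as in [BHM25], the last term of Theorem 1 improves.

**Theorem 3.** *Suppose the $n$ edges of a multigraph arrive in random order with their endpoints, and $n$ and $\alpha$ are known. A deterministic algorithm, not necessarily efficient, partitions them online into $\alpha+O(\sqrt{\alpha\log n}+\log n\log\log n)$ forests with probability at least $1-n^{-3}$.*

These colorings give a strong form of fairness. Call an algorithm *positionally $f$-fair* if, for every element $e$ and position $i$, it accepts $e$ with probability at least $1/f$ conditioned on $e$ arriving $i$-th. Such an algorithm is in particular $f$-fair.

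**Corollary 1.** *When $\alpha$ is known, each bound in Theorems 1–3 is attainable as positional fairness in the setting of that theorem. When only $n$ is known, the bounds of Theorems 1 and 2 are attainable as ordinary fairness. The algorithms derived from Theorem 2 run in polynomial time.*

Finally, the square-root term is necessary, already for graphs.

**Theorem 4.** *Let $\alpha$ be sufficiently large and let $k\ge\alpha^2$. On graphic matroids of arboricity $\alpha$ and rank at most $k$, every randomized random order coloring algorithm needs*
$$\alpha+\Omega\big(\min\{\alpha,\sqrt{\alpha\log k}\}\big)$$
*colors in expectation in the worst case. The same lower bound holds for positional fairness. Both hold even if $\alpha$ is known and endpoints are revealed.*

Since $n\le\alpha k$ and no run uses more than $n$ colors, we obtain the following.

**Corollary 2.** *Let $k$ be large and $\log^4k\le\alpha\le\sqrt k$. Over matroids of known arboricity $\alpha$ and rank at most $k$, the optimal expected number of colors and the optimal positional fairness in random order are both $\alpha+\Theta(\sqrt{\alpha\log k})$. For graphs with revealed endpoints, this holds for $\log k\,(\log\log k)^2\le\alpha\le\sqrt k$.*

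Theorem 4 also rules out coloring with ratio $1+o(1)$ when $\alpha$ is large but $O(\log k)$, so some density assumption is needed. We leave two questions open: the exact threshold for ratio $1+o(1)$, and the second-order term for ordinary fairness, which Theorem 4 does not cover. For very small $\alpha$, our bounds do not supersede those of [BHM25].

**Map of the paper.** Section 2 reduces the problem to coloring one window of arrivals. Section 3 presents the algorithms, and Section 4 presents the hard instance. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Samples and Windows

Let $M=(E,\mathcal I)$ have rank function $r$. A *flat* is a set equal to its span. We assume that $n$ exceeds an absolute constant, since otherwise each element can have its own color. Put $L=\lceil12\ln n\rceil$.

We use two classical results.

**Theorem 5** (Edmonds [Edm65]). *A set $X$ has arboricity at most an integer $g$ if and only if $|X\cap F|\le g\,r(F)$ for every flat $F$.*

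**Theorem 6** (Polymatroid sum; see [Sch03, Chapter 44]). *Let $f_0,\dots,f_K$ be nondecreasing submodular functions on a finite set, each zero on $\emptyset$. Suppose $x\ge0$ satisfies $x(A)\le\sum_jf_j(A)$ for all $A$. Then $x=\sum_jx^j$ for vectors $x^j\ge0$ with $x^j(A)\le f_j(A)$ for all $A$.*

*First fit* gives each element the least color that keeps its class independent. On a set of arboricity at most $g$, it uses at most $\lceil g\ln n\rceil+1$ colors in any order [FKT89, BHM25]. Indeed, each class is a basis of the elements outside the earlier classes, so it contains at least a $1/g$ fraction of them.

**Definition 1.** *A* layer *is a set $Y=F\setminus F'$, where $F'\subseteq F$ are flats. An arrival order is* typical *if every such layer and every nonempty set $X$ of consecutive arrivals satisfy*
$$\Big|\sqrt{|Y\cap X|}-\sqrt{|Y||X|/n}\Big|\le\sqrt{L\,r(F)}.$$

Every flat is a layer, by taking $F'=\emptyset$.

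**Lemma 1.** *A random order is typical with probability at least $1-4n^{-7}$.*

We divide positions $2,\dots,n-1$ into *windows*. The window starting after $t$ arrivals has length $m=\min\{t,\lfloor(n-t)/2\rfloor\}$. The lengths first double and then roughly halve. Hence each range $[2^j,2^{j+1})$ contains the lengths of $O(1)$ windows, and $\sum\sqrt m=O(\sqrt n)$. For $x\ge1$, the windows of length at most $x$, together with positions $1$ and $n$, form a prefix and a suffix of at most $3x$ positions each.

Fix a window $W$ of length $m$. Its *sample* $S$ consists of the $m$ arrivals immediately before it. Let $a$ be the arboricity of $S$, and put
$$d=(\sqrt a+2\sqrt L)^2.$$
In a typical order, Theorem 5 gives
$$a\le\big\lceil(\sqrt{\alpha m/n}+\sqrt L)^2\big\rceil.\tag{1}$$
Applying Definition 1 twice shows that every set $X$ of at least $m$ consecutive arrivals in a typical order satisfies
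$$m\,\frac{|Y\cap X|}{|X|}\le\Big(\sqrt{|Y\cap S|}+2\sqrt{L\,r(F)}\Big)^2\quad\text{for all layers }Y=F\setminus F'.\tag{2}$$
Taking $X=W$ shows that $W$ then has arboricity at most $\lceil d\rceil$.

Number the steps of the window $i=0,\dots,m-1$. Just before step $i$, let $R$ be the set of all elements of $E$ that have not arrived. Then $|R|\ge m$, and the next element is uniform in $R$. Call the step *regular* if (2) holds with $X=R$. For a fixed matroid, regularity is determined by the past. In a typical order every step is regular.

## 3 Random Order Matroid Coloring

Theorems 1 and 2 share the following outer algorithm.

**Algorithm 1:** Coloring by windows.

1. Send the first and last elements to the *overflow*.
2. At the start of each window, compute $a$. If $a\le4L$, send the whole window to the overflow.
3. Otherwise run a window procedure, which gives each element one of $K$ fresh colors or sends it to the overflow.
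4. Color overflow elements on arrival by first fit, using separate colors.

Within a window, let $I_1,\dots,I_K$ be the color classes and let $\Gamma$ be the window's overflow. Define the *capacity* of a set $A$ by
$$C(A)=\sum_{j=1}^K\big(r(A\cup I_j)-|I_j|\big).$$
This function is nondecreasing and submodular, and it depends only on $\operatorname{span}A$. Legally adding $e$ to $I_j$ lowers $C(A)$ by one if $e\in\operatorname{span}(A\cup I_j)$, and otherwise leaves it unchanged. We write $C_i$ and $\Gamma_i$ for the values after $i$ elements of the window.

The difficulty is that elements outside a flat can consume its capacity. Moreover, the algorithm cannot see flats that are generated only by future elements.

### 3.1 General matroids

We protect every flat spanned by sample elements. For $0\le i\le m$, define
$$v_i=d\Big(1-\frac im\Big)+4L,\qquad u_i=v_i+8\sqrt{Lv_i},\qquad z_i=1-\sqrt{L/u_i},\qquad\rho_i=u_iz_i^2.$$
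Here $u_i$ is the planned capacity per unit of rank, and $\rho_i$ is the amount that we will guarantee. For $i\le T$, put $y_{i,T}=1-(1-z_T)u_T/u_i$, which lies in $(0,1)$.

For each nonempty independent $B\subseteq S$ and each $T\in\{0,\dots,m-1\}$, let
$$\varphi_i(B,T)=z_T^{-\rho_T|B|}\,y_{t,T}^{\,C_t(B)},\qquad\text{where }t=\min\{i,T\},$$
$$\psi_i(B)=2^{|\Gamma_i\cap\operatorname{span}B|-8L|B|}\exp\big(4L|B|(1-i/m)\big).$$
The potential $\Phi_i$ is the sum of all the terms $\varphi_i(B,T)$ and $\psi_i(B)$. The former bound the chance that $B$ is short of capacity at time $T$. The latter bound the chance that its span receives too much overflow.

**Algorithm 2:** Window procedure for Theorem 1.

1. Open $K=\lceil u_0\rceil$ colors.
2. When $e$ arrives at step $i$, consider the overflow and every color $j$ for which $I_j\cup\{e\}$ is independent.
3. Choose an option minimizing $\Phi_{i+1}$.

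**Theorem 7.** *Algorithm 2 opens $a+O(\sqrt{aL})$ colors. With probability at least $1-n^{-5}$, either the order is atypical or the window's overflow has arboricity at most $12L$.*

The unseen flats are handled by the overflow. Every flat $F$ splits into the protected flat $\operatorname{span}(F\cap S)$ and a layer that misses the sample. By (2), that layer receives few arrivals.

### 3.2 Polynomial time

To avoid summing over all flats, we treat the sample as a forecast of demand and find the sets whose forecast most exceeds their capacity. Put $\lambda=\sqrt{L/a}<1/2$ and $\sigma=\lceil(1+\lambda)d-a\rceil=O(\sqrt{aL})$. At step $i$, define for integers $\eta\ge0$ and $A\subseteq S$
$$f_\eta(A)=\Big(1-\frac im\Big)|A|-C_i(A)-\Big(\eta+\frac{\sigma i}m\Big)r(A).$$
This function is supermodular, so it has a unique largest maximizer $A_\eta$. We have $A_\eta=\emptyset$ for $\eta>m$.

**Algorithm 3:** Window procedure for Theorem 2.

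1. Open $K=a$ colors.
2. When $e$ arrives, find the least $\ell\ge0$ with $e\notin\operatorname{span}A_\ell$.
3. If some $j$ has $e\notin\operatorname{span}(A_\ell\cup I_j)$, add $e$ to $I_j$. Otherwise send $e$ to the overflow.

The value $a$ and the sets $A_\eta$ are computable in polynomial time, by matroid partition and submodular minimization [Sch03].

**Theorem 8.** *With probability at least $1-n^{-5}$, either the order is atypical or the overflow of Algorithm 3 in the window has arboricity $O(\sqrt a\,L^{3/2})$.*

### 3.3 Graphic matroids

When endpoints are revealed, we can protect every flat of the complete graph, whether or not its edges have appeared. Algorithm 2 then needs no overflow. This saves the logarithmic factor paid to first fit and gives Theorem 3.

## 4 Lower Bound

Assume $16\ln k\le\alpha\le\sqrt k$, and put
$$\Delta=\tfrac12\sqrt{\alpha\ln k},\qquad s=\lfloor\Delta/8\rfloor,\qquad h=\lfloor\alpha/s\rfloor.$$
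Take vertices $u,v,w_1,\dots,w_{k-1}$, and call the edges at $w_i$ the $i$-th *hat*. Choose a uniformly random set $J$ of $h$ hats and call them *special*. Every $w_i$ has $s$ parallel *thin* edges to $v$. It has $\alpha$ parallel *thick* edges to $u$ if its hat is special, and $\alpha-s$ thick edges otherwise.

The graph has rank $k$, and its number of edges does not depend on $J$. Its arboricity is at least $\alpha$, because it has $\alpha$ parallel edges. To color it with $\alpha$ colors, use distinct colors within each ordinary hat, within each special thick bundle, and across the $hs\le\alpha$ special thin edges.

A good coloring must give nearly all special thin edges different colors. Halfway through the input, however, many ordinary hats have received unusually many thick edges, and these cannot be told apart from the special hats. Appendix B.7 shows that this forces $\Omega(s)$ additional colors.

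## References

- [ABH+26] H. Abdi, K. Banihashem, M. Hajiaghayi, Z. Huang, D. Mittal, S. Singla. As easy as rank one: optimal algorithms for matroid secretary and single-sample matroid prophet. arXiv:2611.08869.
- [AWY14] S. Agrawal, Z. Wang, Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.
- [BGW21] S. Bhattacharya, F. Grandoni, D. Wajc. Online edge coloring algorithms via the nibble method. SODA 2021.
- [BHM25] K. Banihashem, M. Hajiaghayi, D. Mittal. Fair matroid selection. NeurIPS 2025.
- [BIK07] M. Babaioff, N. Immorlica, R. Kleinberg. Matroids, secretary problems, and online mechanisms. SODA 2007.
- [BJS14] N. Buchbinder, K. Jain, M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 2014.
- [BSVW24] J. Blikstad, O. Svensson, R. Vintan, D. Wajc. Online edge coloring is (nearly) as easy as offline. STOC 2024.
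- [DJSW11] N. Devanur, K. Jain, B. Sivan, C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. EC 2011.
- [Edm65] J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 1965.
- [FKT89] U. Faigle, W. Kern, G. Turán. On the performance of on-line algorithms for partition problems. *Acta Cybernetica* 9(2):107–119, 1989.
- [FSZ16] M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. SODA 2016.
- [HJP+24] D. Hathcock, B. Jin, K. Patton, S. Sarkar, M. Zlatin. The online submodular assignment problem. FOCS 2024.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [Hua26] Z. Huang. Settling the matroid secretary problem. arXiv:2609.30421.
- [Kar98] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 1998.
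- [Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *JCSS*, 1988.
- [Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- [Sin26] S. Singla. The matroid secretary conjecture is true. arXiv:2609.14555.
- [YY26] H. Yoneda, M. Yoneda. Online graph coloring with random arrivals. arXiv:2610.23824.

## A Further Related Work

**Online coloring.** The closest analogue of our result is in edge coloring. When the maximum degree is $\omega(\log n)$, ratio $1+o(1)$ is attainable in random order [BGW21] and even in adversarial order [BSVW24]. There each element meets two constraints, which are visible on arrival. In a matroid, an element can affect exponentially many flats, including unseen ones. For vertex coloring in random order, Yoneda and Yoneda [YY26] use polylogarithmically many colors on graphs of bounded chromatic number.

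**Techniques.** Several of our tools have earlier sources.

- Minimizing a pessimistic estimator [Rag88] in order to compete with an unknown randomized rule is the method of Devanur et al. [DJSW11] for online resource allocation.
- Geometric learning periods appear in [AWY14], and Lemma 1 follows the approach of Karger's matroid sampling [Kar98].
- Algorithm 3 draws on the protected chains of [FSZ16] and the submodular water levels of [HJP+24].
- The graph in Section 4 is a version of the hat graph of [BIK07] with multiple edges.

**Fairness.** The reduction from selection to coloring is from [BHM25]. Positional fairness is related to the incentive-compatible secretary algorithms of [BJS14], which treat all arrival positions equally.

## B Omitted proofs

### B.1 Random orders are typical

*Proof of Lemma 1.* Fix a layer and an interval of positions. The count $N=|Y\cap X|$ is hypergeometric with mean $\mu=|Y||X|/n$; we may assume $\mu>0$. Chernoff bounds apply to sampling without replacement [Hoe63]. So the tail beyond a value $b$, on either side of $\mu$, has probability at most $\exp(-(b\ln(b/\mu)-b+\mu))$.

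Since $b\ln(b/\mu)\ge2b-2\sqrt{b\mu}$, this is at most $\exp(-(\sqrt b-\sqrt\mu)^2)$. Thus the inequality of Definition 1 fails with probability at most $2e^{-Lr(F)}$.

There are at most $n^2$ intervals. There are at most $n^j(n+1)^j\le n^{3j}$ pairs $F'\subseteq F$ with $r(F)=j\ge1$. The total failure probability is at most $2n^2\sum_{j\ge1}n^{-9j}\le4n^{-7}$. ∎

### B.2 Analysis of Algorithm 2

Put $q_i=1-u_{i+1}/u_i\in(0,1)$. Concavity of the square root gives
$$u_i-u_{i+1}\ge\frac dm\Big(1+4\sqrt{L/v_i}\Big).$$
We have $u_i\ge20L$, and $(1-x)^{-2}\le1+4x$ for $0\le x\le1/4$. Hence $u_i/\rho_i=z_i^{-2}\le1+4\sqrt{L/v_i}$. Together these give
$$q_i\ge\frac{d}{m\rho_i}.\tag{3}$$

**Lemma 2.** *Suppose step $i$ is regular and $C_i(B)\ge\rho_i|B|$ for all independent $B\subseteq S$. Then there is a randomized legal assignment of the next element, allowed to depend on all of $M$, such that for every independent $B\subseteq S$:*

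1. *$C(B)$ decreases with probability at most $q_iC_i(B)$;*
2. *an element of $\operatorname{span}B$ enters the overflow with probability at most $4L|B|/m$.*

*Proof.* Let $\theta=\rho_i/d$, and put $x_e=\theta m/|R|$ for $e\in R$.

Take $A\subseteq R$. Let $F=\operatorname{span}A$, let $B'$ be a basis of $F\cap S$, and let $F'=\operatorname{span}B'$. The flat $F'$ contains at most $a|B'|$ sample elements, and $F\setminus F'$ contains none. Applying (2) to these two layers gives
$$x(A)\le\theta d|B'|+4\theta L\,r(A)\le C_i(B')+4\theta L\,r(A)\le C_i(A)+4\theta L\,r(A).$$
By Theorem 6, we can write $x=x^0+x^1+\dots+x^K$ with nonnegative vectors satisfying
$$x^0(A)\le4\theta L\,r(A),\qquad x^j(A)\le r(A\cup I_j)-|I_j|\quad(j\ge1).$$

When $e$ arrives, choose option $j$ with probability $x^j_e/x_e$, where option $0$ is the overflow. This is legal, because for $j\ge1$ we have $x_e^j>0$ only if $e\notin\operatorname{span}I_j$. The pair $(e,j)$ occurs with probability $x^j_e/(\theta m)$. So $C(B)$ decreases with probability
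$$\frac1{\theta m}\sum_{j\ge1}x^j\big(R\cap\operatorname{span}(B\cup I_j)\big)\le\frac{C_i(B)}{\theta m}\le q_iC_i(B),$$
by (3). The second probability is $x^0(R\cap\operatorname{span}B)/(\theta m)\le4L|B|/m$. ∎

**Lemma 3.** *If step $i$ is regular and $\Phi_i<1$, then $\mathbb E[\Phi_{i+1}\mid\text{past}]\le\Phi_i$.*

*Proof.* Since $y_{i,i}=z_i$, we have $z_i^{C_i(B)-\rho_i|B|}=\varphi_i(B,i)<1$ for all nonempty independent $B\subseteq S$. So Lemma 2 applies. Algorithm 2 minimizes $\Phi_{i+1}$ for each possible arrival, so it suffices to prove the inequality for the assignment in that lemma.

Terms $\varphi(B,T)$ with $T\le i$ do not change. For $T>i$, write $y=y_{i+1,T}$ and $c=C_i(B)$, a nonnegative integer. By Bernoulli's inequality,
$$\mathbb E\big[y^{C_{i+1}(B)}\big]\le y^c\big(1+cq_i(1/y-1)\big)\le\big(y+q_i(1-y)\big)^c=y_{i,T}^{\,c}.$$
The last equality holds because $1-y_{i,T}=(1-q_i)(1-y)$.

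In $\psi(B)$, the power of two grows in expectation by a factor of at most $1+4L|B|/m$. The other factor is multiplied by $\exp(-4L|B|/m)$. So no term increases in expectation. ∎

*Proof of Theorem 7.* The bound on $K$ follows from the definitions and $a>4L$.

Initially $C_0(B)\ge u_0|B|$, so $y_{0,T}^{C_0(B)}\le\exp(-u_T(1-z_T)|B|)$. Also,
$$z_T^{-\rho_T}\le\exp\big(\rho_T(1/z_T-1)\big)=\exp\big(u_Tz_T(1-z_T)\big).$$
Hence $\varphi_0(B,T)\le\exp(-u_T(1-z_T)^2|B|)=e^{-L|B|}$. Since $8\ln2>5$, we also have $\psi_0(B)\le e^{-L|B|}$. Therefore
$$\Phi_0\le(m+1)\sum_{b\ge1}n^be^{-Lb}\le n^{-5}.$$

Stop the process at the first $i$ for which $\Phi_i\ge1$, or $i=m$, or step $i$ is not regular. By Lemma 3, the stopped potential is a nonnegative supermartingale. It therefore stops at a value of at least $1$ with probability at most $n^{-5}$.

Outside this event, a typical order has $\Phi_m<1$. The terms $\psi_m$ then give $|\Gamma\cap\operatorname{span}B|\le8L|B|$ for all independent $B\subseteq S$. For any flat $F$, put $F'=\operatorname{span}(F\cap S)$. By (2) with $X=W$,
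$$|\Gamma\cap F|\le|\Gamma\cap F'|+|W\cap(F\setminus F')|\le8L\,r(F)+4L\,r(F).$$
Theorem 5 completes the proof. ∎

### B.3 Analysis of Algorithm 3

Fix a step, and let $D(\eta)=f_\eta(A_\eta)\ge0$. Adding sample elements spanned by $A_\eta$ cannot decrease $f_\eta$, so $S\cap\operatorname{span}A_\eta=A_\eta$. Let $D^+(\eta)$ be the maximum of $f_\eta$ after replacing $C_i$ by $C_{i+1}$, with the other coefficients unchanged.

**Lemma 4.** *We have $A_0\supseteq A_1\supseteq\cdots$. If $e$ is the arriving element, then for every $\eta\ge1$,*
$$D^+(\eta)\le D(\eta)+\mathbf 1[e\in\operatorname{span}A_{\eta-1}].$$

*Proof.* Let $X\subseteq S$ with $X\not\subseteq A_{\eta-1}$, and put $X'=X\cap A_{\eta-1}$. Supermodularity and the optimality of $A_{\eta-1}$ give $f_{\eta-1}(X)\le f_{\eta-1}(X')$. Also $r(X)\ge r(X')+1$, since $X$ has an element outside $\operatorname{span}A_{\eta-1}$. Hence
$$f_\eta(X)\le f_\eta(X')-1\le D(\eta)-1.\tag{4}$$
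This proves $A_\eta\subseteq A_{\eta-1}$.

Placing $e$ raises each value of $f_\eta$ by at most one. Suppose $e\notin\operatorname{span}A_{\eta-1}$. Then $\ell\le\eta-1$, so the algorithm preserves the capacity of every subset of $A_{\eta-1}$. All other sets satisfy (4). Thus the maximum does not increase. ∎

**Lemma 5.** *Let $H=\lceil\sqrt{aL}\rceil$. With probability at least $1-2n^{-6}$, either the order is atypical or $A_H=\emptyset$ at every step of the window.*

*Proof.* Using the quantities of step $i$, define
$$\Psi_i=\sum_{\eta\ge1}(1+\lambda)^\eta\Big(D(\eta)+\frac{|A_\eta|+\sigma r(A_\eta)}m\Big).$$
Initially $C_0(A)=a\,r(A)\ge|A|$ for all $A\subseteq S$, so $\Psi_0=0$.

Advancing $i$ by one in the coefficients lowers $f_\eta(A)$ by exactly $(|A|+\sigma r(A))/m$. Evaluating this at the maximizers of step $i+1$ gives
$$\Psi_{i+1}\le\sum_{\eta\ge1}(1+\lambda)^\eta D^+(\eta).\tag{5}$$

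Suppose step $i$ is regular, and write $b=r(A_\eta)$. By (2),
$$(1+\lambda)\,m\Pr[e\in\operatorname{span}A_\eta]\le(1+\lambda)\big(\sqrt{|A_\eta|}+2\sqrt{Lb}\big)^2\le|A_\eta|+\sigma b.$$
For the last inequality, the function $(1+\lambda)(\sqrt x+2\sqrt{Lb})^2-x$ increases in $x$, and $|A_\eta|\le ab$.

Now substitute Lemma 4 into (5), bounding the indicator involving $A_0$ by one. This yields $\mathbb E[\Psi_{i+1}\mid\text{past}]\le\Psi_i+2$. By induction, $\Psi_i$ times the indicator that all earlier steps are regular has expectation at most $2n$.

Markov's inequality and a union bound show that, except with probability $2n^{-6}$, a typical order has $\Psi_i<n^8$ at all steps. On the other hand, $\ln(1+\lambda)\ge3\lambda/4$ and $\lambda H\ge L$. So $A_H\ne\emptyset$ would imply $\Psi_i\ge(1+\lambda)^H/m\ge n^8$. ∎

*Proof of Theorem 8.* Fix a flat $F$, and consider a regular step $i$ with $A_H=\emptyset$. Write $F_\ell=\operatorname{span}A_\ell$ and $F_{-1}=E$. An element of $F$ overflows only if, for some $\ell\in\{0,\dots,H\}$, it lies in the layer
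$$Y_\ell=\Big(F\cap F_{\ell-1}\cap\bigcap_j\operatorname{span}(A_\ell\cup I_j)\Big)\setminus(F\cap F_\ell).$$

Let $U_\ell=Y_\ell\cap S$. Adding $U_\ell$ to $A_\ell$ leaves the capacity unchanged. The optimality of $A_\ell$ and the submodularity of $r$ therefore give
$$\Big(1-\frac im\Big)|U_\ell|\le(H+\sigma)\big(r(A_\ell\cup U_\ell)-r(A_\ell)\big)\le(H+\sigma)\big(r(F\cap F_{\ell-1})-r(F\cap F_\ell)\big).$$
The rank differences sum to at most $r(F)$. By (2), we have $m\Pr[e\in Y_\ell]\le2|U_\ell|+8L\,r(F)$. So an element of $F$ overflows at this step with conditional probability at most
$$r(F)\left(\frac{2(H+\sigma)}{m-i}+\frac{8L(H+1)}m\right).$$
Summed over all steps, these bounds total at most $\mu\,r(F)$, where
$$\mu=2(H+\sigma)(1+\ln m)+8L(H+1)=O(\sqrt a\,L^{3/2}).$$

Let $N(F)$ count the overflow elements in $F$ at regular steps with $A_H=\emptyset$. Conditioned on the history before the window, $\mathbb E[2^{N(F)}]\le e^{\mu r(F)}$. Hence
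$$\Pr[N(F)>3\mu\,r(F)]\le e^{-\mu r(F)}\le e^{-Lr(F)}.$$
A union bound over flats costs at most $2n^{-11}$. Together with Lemma 5 and Theorem 5, this bounds the overflow's arboricity by $\lceil3\mu\rceil$ with the stated probability. ∎

### B.4 Summing over windows

*Proof of Theorems 1 and 2.* By Lemma 1 and Theorem 7 or 8, with probability at least $1-n^{-3}$ the order is typical and every window procedure meets its overflow bound. Call such an order *good*, and fix one.

Call a window *long* if $\alpha m/n>L$. By (1), all other windows have $a\le4L$ and go to the overflow. Together with the first and last elements, they form a prefix and a suffix of at most $3nL/\alpha$ positions each. By typicality, these have arboricity $O(L)$.

By (1), a long window opens at most $\alpha m/n+O(\sqrt{\alpha mL/n})$ colors.  These sum to $\alpha+O(\sqrt{\alpha L})$. A long window sent entirely to the overflow has arboricity at most $\lceil d\rceil\le16L$.

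There are $O(\log(2+\alpha/L))$ long windows. With Algorithm 2, the total overflow therefore has arboricity $O(L\log(2+\alpha/L))$, and first fit uses $O(L^2\log(2+\alpha/L))$ colors. If $\alpha\le L^6$, this is $O(L^2\log L)$. Otherwise it is $O(L^3)=O(\sqrt{\alpha L})$.

With Algorithm 3, the total overflow has arboricity $O\big(L+L^{3/2}\sum\sqrt{\alpha m/n}\big)=O(\sqrt\alpha\,L^{3/2})$. First fit uses $O(\sqrt\alpha\,L^{5/2})$ colors. ∎

### B.5 Graphic matroids

*Proof of Theorem 3.* If $\alpha<6$, first fit suffices. Otherwise, pad the vertex set to $2n$ vertices with isolated ones. In every window with $\alpha m/n>1$, run Algorithm 2 with three changes:

- Use $d=(\sqrt{\alpha m/n}+\sqrt L)^2$.
- Let $B$ range over all nonempty forests of the complete graph on these vertices.
- Drop the terms $\psi$ and the overflow option.

Unseen vertices are interchangeable, so the algorithm can compute the potential. If no color is legal, give the current edge and all later edges their own colors.

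Now call a step regular if $m|A|/|R|\le d\,r(A)$ for all $A\subseteq R$. Typicality and $|R|\ge m$ imply this. If $\Phi_i<1$, then $C_i(A)\ge\rho_ir(A)$ for *every* edge set $A$. At a regular step, the vector in Lemma 2 therefore satisfies $x(A)\le C_i(A)$, and we can take $x^0=0$. In particular, every possible arrival has a legal color.

Lemma 3 and the stopping argument are unchanged, with $\Phi_0\le m\sum_{b\ge1}(2n^2e^{-L})^b\le n^{-5}$. Each window opens $\alpha m/n+O(\sqrt{\alpha mL/n}+L)$ colors. There are $O(\log\alpha)$ such windows, so the total is
$$\alpha+O(\sqrt{\alpha L}+L\log\alpha)=\alpha+O(\sqrt{\alpha L}+L\log L).$$

What remains is a prefix and a suffix, each of length at most $3n/\alpha\le n/2$. Color each by first fit with its own colors. The suffix, viewed alone, is distributed as a prefix, so one analysis covers both.

Let $N_j$ count the edges receiving a color greater than $j$. Such an edge is spanned on arrival by class $j$, which spans at most $\alpha$ times as many edges as it contains. At least $n/2$ edges are candidates for each arrival. Class $j$ only grows and ends with $N_{j-1}-N_j$ edges, so
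$$\mathbb EN_j\le\frac{3n}\alpha\cdot\frac{2\alpha}n\cdot\mathbb E[N_{j-1}-N_j].$$
Thus $\mathbb EN_j\le(6/7)^jn$, and $O(\log n)$ colors suffice except with probability $n^{-5}$. A union bound completes the proof. ∎

### B.6 From coloring to fairness

*Proof of Corollary 1.* Suppose $\alpha$ is known. Let $Q$ be the relevant color bound, rounded up and capped at $n$. Number the colors by first use, and accept a color chosen uniformly in advance from $1,\dots,Q$. Conditioned on $e$ arriving $i$-th, more than $Q$ colors are used with probability at most $n^{-2}$. The positional fairness is therefore at most $Q/(1-n^{-2})\le Q+1$.

Now suppose $\alpha$ is unknown. Choose at most one window in advance, taking a window of length $m$ with probability $m/n$. Process only that window, as in Algorithm 1.

Its sample determines the number $K$ of colors opened. It also determines a bound $g$ on the overflow's arboricity, valid for good orders: the smaller of $\lceil d\rceil$ and the bound of Theorem 7 or 8. If $a\le4L$, take $K=0$ and $g=\lceil d\rceil$. Accept a uniformly random color among the $K$ opened colors and the first $\lceil g\ln n\rceil+1$ overflow colors.

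For good orders, (1) bounds this number of choices by a deterministic quantity $P_W$. The calculation in B.4 shows that $Q=\sum_{W\text{ long}}P_W$ obeys the bound of the corresponding theorem.

A fixed element lies in $W$ in a good order with probability at least $(1-n^{-2})|W|/n$. If $\alpha\ge12L$, the Cauchy–Schwarz inequality shows that it is accepted with probability at least
$$(1-n^{-2})\sum_{W\text{ long}}\frac{(|W|/n)^2}{P_W}\ge(1-n^{-2})\frac{(1-6L/\alpha)^2}{Q}.$$
The fairness is at most $Q(1+O(L/\alpha))$, which has the required form.

If $\alpha<12L$, the largest window has length $\Omega(n)$ and $P_W=O(L^2)$. That window alone gives fairness $O(L^2)$, which is within both bounds. ∎

### B.7 The lower bound

*Proof of Theorem 4.* If $\alpha<16\ln k$, replace $k$ by $\lfloor e^{\alpha/16}\rfloor$, which is at least $\alpha^2$ for large $\alpha$. We may then use the instance of Section 4. It suffices to rule out the value $\alpha+\varepsilon s$ with $\varepsilon=1/300$. Note that
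$$\Delta\le\alpha/8,\qquad63\alpha/64\le hs\le\alpha,\qquad64\le h=O(k^{1/4}).$$
All $o(1)$ terms below tend to zero as $\alpha\to\infty$, uniformly in $k$.

Generate the order by independent uniform arrival times in $[0,1]$, and call an edge *early* if it arrives by time $1/2$. Edge names, if any, are assigned at random. For a selection algorithm, let $Z$ be the number of early special thin edges that it accepts.

**Step 1: a good algorithm would rarely accept two such edges.** The special hats have rank $h+1$, and their thick edges have rank $h$. Hence
$$\#\{\text{accepted special thick edges}\}\le h-(Z-1)_+.\tag{6}$$
We show that either kind of algorithm attaining $\alpha+\varepsilon s$ yields a selection algorithm with
$$\mathbb EZ\ge1/5\quad\text{and}\quad\mathbb E(Z-1)_+\le\varepsilon.\tag{7}$$

First take a positionally $f$-fair algorithm with $f=\alpha+\varepsilon s$. The sorted arrival times are independent of the order, so each edge is both early and accepted with probability at least $1/(2f)$. Thus $\mathbb EZ\ge hs/(2f)\ge1/5$. By (6), $\mathbb E(Z-1)_+\le h-h\alpha/f\le\varepsilon$.

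Next take a coloring algorithm using $K$ colors, where $\mathbb EK\le\alpha+\varepsilon s$. Let $Z_c$ count the early special thin edges of color $c$. Summing (6) over colors gives $\sum_c(Z_c-1)_+\le h(K-\alpha)$.

Number the colors by first use, and accept a uniformly random one of the first $2\alpha$. Then $\mathbb E(Z-1)_+\le\varepsilon/2$. Since $K\ge\alpha$ always, Markov's inequality gives $\Pr[K>2\alpha]\le\varepsilon$. So $\mathbb EZ\ge\frac{hs}{2\alpha}(\frac12-\varepsilon)\ge1/5$. This proves (7) in both cases.

**Step 2: $Z$ is close to a mixture of binomials.** Let $X_i$ count the early thick edges of hat $i$. Its law is $p_1=\mathrm{Bin}(\alpha,1/2)$ for a special hat and $p_0=\mathrm{Bin}(\alpha-s,1/2)$ for an ordinary one. For integers $0\le x\le\alpha/2+\Delta$,
$$\frac{p_1(x)}{p_0(x)}=\prod_{j=0}^{s-1}\frac{\alpha-j}{2(\alpha-x-j)}\le(1-4\Delta/\alpha)^{-s}\le e^{8s\Delta/\alpha}\le k^{1/4}.$$

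For the analysis, mark each special hat with $X_i\le\alpha/2+\Delta$. Independently mark each ordinary hat satisfying the same inequality with probability $k^{-1/4}p_1(X_i)/p_0(X_i)$. Let $\mathcal D$ be the set of marked hats.

By Hoeffding's inequality, a special hat is unmarked with probability at most $e^{-2\Delta^2/\alpha}=k^{-1/2}$. Consequently, an ordinary hat is marked with probability at least $k^{-1/4}(1-k^{-1/2})$. So with probability $1-o(1)$,
$$J\subseteq\mathcal D\quad\text{and}\quad|\mathcal D|\ge k^{3/4}/2.\tag{8}$$

For each $x$, the event that a hat is marked and has $X_i=x$ is exactly $k^{1/4}$ times as likely for a special hat as for an ordinary one. Given the counts $X_i$, the rest of the early history is independent of $J$. Therefore, conditioned on the early history, the algorithm's coins, $\mathcal D$ and (8), the set $J$ is a uniformly random $h$-subset of $\mathcal D$.

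This conditioning fixes the set $U$ of hats having an accepted early thin edge. A forest contains at most one thin edge per hat, so $Z=|J\cap U|$. Sampling $h$ hats with replacement instead changes the law by at most $h^2/|\mathcal D|=o(1)$ in total variation. Hence $Z$ is within $o(1)$ of a mixture of distributions $\mathrm{Bin}(h,p)$.

**Step 3: binomials often reach two.** Let $Z'\sim\mathrm{Bin}(h,p)$, and take two disjoint groups of $\lfloor h/2\rfloor$ trials. By concavity of $j\mapsto1-(1-p)^j$, each group has a success with probability at least $\Pr[Z'\ge1]/3$. Thus
$$\Pr[Z'\ge2]\ge\Pr[Z'\ge1]^2/9.$$
By Jensen's inequality, this also holds for mixtures.

From (7), we have $\Pr[Z\ge2]\le\varepsilon$ and $\Pr[Z\ge1]=\mathbb EZ-\mathbb E(Z-1)_+\ge1/5-\varepsilon$. Step 2 now gives
$$\varepsilon\ge\frac{(1/5-\varepsilon)^2}9-o(1).$$
For $\varepsilon=1/300$ and large $\alpha$, the right side exceeds $0.004>\varepsilon$, a contradiction. ∎
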